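\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE \bf The Number of Basis Functions Needed for Infinite-Horizon Linear Quadratic Control with Bounded Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametrized model predictive control represents trajectories by basis functions that solve a stable linear differential equation. We study how many such functions are needed in the worst case. For every stabilizable plant with $n$ states, and for bounded convex constraints containing the origin in their interior, we construct a basis for which the Galerkin upper and lower bounds on the optimal cost agree, at all initial states, up to a scaling of the state by $1+\epsilon$. The number of basis functions is bounded independently of the system matrices. For symmetric constraints with a fixed ratio of outer to inner radius, it is at most $(C\epsilon^{-1}\log(2/\epsilon))^{n/4+3}$. The leading exponent $n/4$ is optimal: for $n\geq16$ and small $\epsilon$, some problems of this class require $(c/\epsilon)^{n/4-3}$ functions, however the basis is chosen. The same leading exponent occurs with a single saturating input.
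\end{abstract}

\section{Introduction}
Model predictive control (MPC) requires a finite dimensional substitute for a constrained infinite-horizon optimal control problem. An alternative to a time grid is to expand the trajectories in decaying basis functions, such as Laguerre functions, \cite{Wang}. Muehlebach and D'Andrea, \cite{ACC,Source}, use bases whose span is invariant under time shifts, so that the horizon remains infinite and no terminal set is needed. In \cite{Source} they derive an upper and a lower bound on the optimal cost and give conditions under which both converge. They also state the conjecture that motivates the approach, namely that a few basis functions already give a good approximation.

The results of \cite{Source} and of its sequel \cite{Sequel} are asymptotic and concern one problem at a time. Quantitative results are known for related discrete-time schemes. For example, the sets obtained from growing horizons, \cite{LiuOzay}, or from eventually periodic inputs, \cite{Anevlavis}, approach the maximal controlled invariant set under suitable conditions, but at a speed that depends on the plant. This leaves open whether stiff dynamics, fast oscillations, or weak controllability can make the required number of basis functions arbitrarily large.

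Herein, we show that for stabilizable plants they cannot, provided that the constraint set lies between two balls centered at the origin with a given ratio of radii. We construct a basis from the closed-loop poles of the unconstrained regulator. It closes the gap between the two bounds of \cite{Source}, up to a scaling of the initial state by $1+\epsilon$, for all initial states and all such constraint sets at once. For fixed state dimension $n$ and fixed ratio of radii, the number of basis functions is of order $\epsilon^{-n/4-3}$ up to logarithms. We then show that no choice of basis improves the term $n/4$. Thus the conjecture holds uniformly over the plants of a given dimension, and it fails in the worst case as the dimension grows. For piecewise constant inputs there is no plant-independent bound at all, even for $n=2$.

The construction starts from the invariant uniform approximation property of Bo\.zejko and Pe\l czy\'nski, \cite{BP}, and from Bourgain's entropy proof of it, \cite{Bourgain}. These works concern convolutions on compact groups. A control problem is posed on a half-line, has an initial condition, and involves arbitrarily separated time scales. Our main step is a finite rank operator that copes with these features and almost commutes with the dynamics. The lower bounds rest on the rank of Hankel operators. One of them adapts an argument for Pisier's inequality from \cite{BM,Iyer}.

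\section{Problem Formulation}
Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, let $\X\subset\R^n$ and $\U\subset\R^m$ be closed and convex, and write $z:=(x,u)$ and $\Z:=\X\times\U$. We consider
\begin{equation}\label{eq:Jinf}
J_\infty(x_0):=\inf\ \tfrac12\|z\|_2^2\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad z(t)\in\Z\ \ \forall t\geq0,
\end{equation}
where an infeasible problem has the value $+\infty$. Positive definite state and input weights are covered by a change of coordinates. The Euclidean and the spectral norm are denoted by $|\cdot|$, the Euclidean unit ball by $\mathbb{B}$, and both the $L^p$-norm and the operator norm it induces by $\|\cdot\|_p$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

As in \cite{Source}, a \emph{basis of size $s$} is a function $\tau=(\tau_1,\dots,\tau_s):[0,\infty)\to\R^s$ with the following properties:
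\begin{itemize}
\item[A1)] Its components are orthonormal in $L^2$.
\item[A2)] It satisfies $\dot\tau=M\tau$ for a Hurwitz matrix $M$.
\end{itemize}
The span $V$ of the components is invariant under the shifts $f\mapsto f(\cdot+t)$, $t\geq0$. Conversely, every finite dimensional space of real decaying exponential polynomials that is closed under differentiation has such a basis. We write $\pi z:=\sum_i\tau_i\int_0^\infty\tau_iz\dd t$, which is also defined for bounded $z$.

The constraints enter our estimates through two numbers $1\leq\alpha\leq\kappa$:
\begin{itemize}
\item[S1)] $r_0\mathbb{B}\subset\Z\subset\kappa r_0\mathbb{B}$ for some $r_0>0$.
\item[S2)] $-\Z\subset\alpha\Z$.
\end{itemize}
Assumption S1) implies S2) with $\alpha=\kappa$, and symmetric constraints have $\alpha=1$.

\subsection{Resulting optimization problems}
The upper bound of \cite{Source} restricts \eqref{eq:Jinf} to the span of the basis,
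\begin{equation}\label{eq:Js}
J_s(x_0):=\inf\ \tfrac12\|z\|_2^2\quad\text{s.t.}\quad z\in V^{n+m},\quad z\text{ is feasible for \eqref{eq:Jinf}}.
\end{equation}
The lower bound tests the dynamics only against the basis,
\begin{equation}\label{eq:Jt}
\begin{split}
\tilde J_s(x_0):=\inf\ &\tfrac12\|\pi z\|_2^2\quad\text{s.t.}\quad z:[0,\infty)\to\Z\text{ measurable},\\
&\int_0^\infty x\T(\dot p+A\T p)+u\T B\T p\dd t+x_0\T p(0)=0\quad\forall p\in V^n.
\end{split}
\end{equation}
In \cite{Source} there is some freedom in representing the constraints by sets of coefficients. Problems \eqref{eq:Js} and \eqref{eq:Jt} use the tightest choices allowed there: all coefficient vectors whose trajectories stay in $\Z$, respectively the coefficient vectors of all $\Z$-valued functions. Integration by parts and Bessel's inequality give $\tilde J_s\leq J_\infty\leq J_s$.

\section{Main results}
We will prove the following two theorems.

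\begin{theorem}\label{Thm:Upper}
Let $(A,B)$ be stabilizable, $1\leq\alpha\leq\kappa$, and $0<\epsilon\leq1$. There is a basis, depending only on these data, of size
\begin{equation}\label{eq:size}
s\leq C^n\Big(\frac{\kappa}{\epsilon}\Big)^3\Big(\frac{\alpha}{\epsilon}\log\frac{2\alpha}{\epsilon}\Big)^{n/4}
\end{equation}
such that, for all $\X$, $\U$ fulfilling S1) and S2) and all $x_0\in\R^n$,
\begin{equation}\label{eq:sandwich}
\tilde J_s(x_0)\leq J_\infty(x_0)\leq J_s(x_0)\leq\tilde J_s\big((1+\epsilon)x_0\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{Thm:Lower}
In each of the following cases there are a stabilizable plant with $n$ states, symmetric sets $\X$, $\U$ fulfilling S1) with $\kappa=2$, and a state $x_0$ with $J_\infty((1+\epsilon)x_0)<\infty$, such that every basis with $J_s(x_0)<\infty$ obeys the stated bound.\\
1) For $n\geq16$ and $0<\epsilon\leq c$: $\ s\geq(c/\epsilon)^{n/4-3}$.\\
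2) For $n\geq6$ and $0<\epsilon\leq1$, with $\U=[-1,1]$: $\ s\geq c_n\epsilon^{-(n-5)/4}$, where $c_n>0$ depends only on $n$.\\
3) For $n\geq2$ and any $\epsilon>0$, with $\U=[-1,1]$: $\ \log_2(2s)\geq\sqrt n/(7(1+\epsilon))$.
\end{theorem}

Let $s^*(n,\epsilon)$ be the smallest number such that a basis of at most this size achieves \eqref{eq:sandwich} for each stabilizable plant with $n$ states, where $\alpha=1$ and $\kappa=2$. For $n\geq16$ and $\epsilon\leq c$ the theorems give
\[
(c/\epsilon)^{n/4-3}\ \leq\ s^*(n,\epsilon)\ \leq\ \big(C\epsilon^{-1}\log(2/\epsilon)\big)^{n/4+3}.
\]
Part 3) of Thm.~\ref{Thm:Lower} adds that polynomially many basis functions cannot guarantee any fixed fraction of the feasible region, even for a single saturating input.

In the setting of Thm.~\ref{Thm:Upper}, convexity of $J_\infty$ yields $J_s(x_0)-\tilde J_s(x_0)\leq2\epsilon J_\infty(2x_0)$ whenever the right-hand side is finite. Moreover, the tail of a feasible trajectory of \eqref{eq:Js} is again feasible. An MPC scheme that solves \eqref{eq:Js} repeatedly therefore has a closed-loop cost of at most $J_s(x_0)\leq J_\infty((1+\epsilon)x_0)$, see \cite{ACC}. The boundedness in S1) cannot simply be omitted: for $\dot x=u$, $|u|\leq1$, and $\X=\R$, every state is feasible for \eqref{eq:Jinf}, whereas the feasible states of \eqref{eq:Js} form a bounded set.

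\medskip
We begin the proof of Thm.~\ref{Thm:Upper} with an averaging kernel that reproduces given frequencies and has few significant Fourier coefficients. The covering argument, the correction of the kernel, and the truncation of its spectrum follow the scheme of \cite{BP,Bourgain}. The exponent $n/4$ arises because a symmetric average has an error of second order, and because the fine covering is needed in only $n/2$ dimensions.

\begin{proposition}\label{Prop:Kernel}
Let $\Omega=-\Omega\subset\R$ have at most $n$ elements, let $0<\delta\leq\gamma\leq1/3$, and let $w>0$. There are a real function $k$ and a probability density $k^+$, both supported in $[-w,w]$, with
\[
\|k-k^+\|_1\leq\gamma,\qquad\Big|\int k(\rho)e^{\ii\omega\rho}\dd\rho-1\Big|\leq\delta\quad\forall\omega\in\Omega.
\]
In addition, $\int_{-2w}^{2w}|k-P|\leq\delta^2$ for a real $4w$-periodic trigonometric polynomial $P$ with at most $C^n\delta^{-1/4}(\gamma^{-1}\log\gamma^{-1})^{n/4}$ frequencies.
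\end{proposition}
\begin{proof}
We set $a:=\lceil9\log\gamma^{-1}\rceil\geq9$, $b:=\lceil9\log\delta^{-1}\rceil\geq a$, $W:=w/(2b)$, and $\eta^2:=\gamma/(2a)$. Let $H$ be the real span of $\cos\omega\rho$ and $\sin\omega\rho$, $\omega\in\Omega$, with the norm $\sup_{\rho\in\R}|f(\rho)|e^{-|\rho|/W}$. The shifts $U_\rho f:=f(\cdot+\rho)$ satisfy $\|U_\rho\|\leq e^{|\rho|/W}$ on $H$. They fix constants and rotate each of the at most $n/2$ planes belonging to the positive frequencies. Hence they span a space of operators of dimension at most $n$, and the generators of the plane rotations span a commutative space $\mathcal D$ of dimension at most $n/2$.

By comparing volumes, a ball of radius $r$ in a $q$-dimensional normed space can be split into at most $(1+4r/r')^q$ Borel sets of diameter at most $r'$. We use this twice. First, there is a set $S_0\subset[0,W]$ of measure at least $C^{-n}W$ on which the $U_\rho$ differ by at most $1/(2e)$. Fix $\rho_0\in S_0$. For $\rho\in S_0$ we have $\|U_{\rho-\rho_0}-I\|\leq1/2$, so the power series $\log U_{\rho-\rho_0}$ defines an element of the unit ball of $\mathcal D$. Second, splitting this ball gives a set $S\subset S_0$ of measure $|S|\geq C^{-n}\eta^{n/2}W$ such that, for all $\rho,\rho'\in S$,
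\[
U_{\rho-\rho'}=e^D\quad\text{for some }D\in\mathcal D\text{ with }\|D\|\leq\eta.
\]

Let $\mu$ be the density of the difference of two independent uniformly distributed points of $S$, and let $G:=\int\mu(\rho)U_\rho\dd\rho$. By symmetry, $G$ is an average of operators $\cosh D$. Thus $\|G-I\|\leq\eta^2$, and $\|G^{-a}-I\|\leq(1-\eta^2)^{-a}-1\leq\gamma$. The Hahn--Banach and Riesz theorems provide a real measure $\nu_0$ with
\[
\int f\dd\nu_0=\big((G^{-a}-I)f\big)(0)\quad\forall f\in H,\qquad\int e^{|\rho|/W}\dd|\nu_0|\leq\gamma.
\]
Let $k^+$ be the $a$-fold convolution power of $\mu$, which is supported in $[-w/2,w/2]$. Then $k^++\nu_0*k^+$ integrates every $f\in H$ to $f(0)$. The restriction $\nu$ of $\nu_0$ to $[-w/2,w/2]$ omits a mass of at most $e^{-b}\leq\delta$. Therefore $k:=k^++\nu*k^+$ has the first two properties.

Consider now the Fourier transforms at the frequencies $\xi\in\frac{\pi}{2w}\mathbb Z$. We have $\hat\mu\geq0$, $|\hat k|\leq2\hat\mu^a$, and, by Parseval's identity for the indicator function of $S$,
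\[
\Sigma:=\sum_\xi\hat\mu(\xi)=4w/|S|\leq C^nb\,\eta^{-n/2}.
\]
Define $\beta$ by $4\beta^{2a-1}\Sigma=\delta^4$, and let $P$ be the part of the Fourier series of $k$ on $[-2w,2w]$ where $\hat\mu(\xi)\geq\beta$. The Cauchy--Schwarz inequality gives
\[
\Big(\int_{-2w}^{2w}|k-P|\Big)^2\leq\sum_{\hat\mu(\xi)<\beta}|\hat k(\xi)|^2\leq4\beta^{2a-1}\Sigma=\delta^4.
\]
Since $\eta^{-2}\leq2ae^{a/9}\leq e^{2a-1}$ and $2a-1\geq17$, we have $\beta^{-1}\leq C^nb\,\delta^{-4/17}$. The number of frequencies is at most $\Sigma/\beta\leq C^nb^2\delta^{-4/17}(2a/\gamma)^{n/4}$, and $b^2\delta^{-4/17}\leq C\delta^{-1/4}$.
\end{proof}

Next, we combine kernels of different widths into an operator of finite rank on the half-line. Let $\lambda_j=-\sigma_j+\ii\omega_j$, $j=1,\dots,n$, with $\sigma_j>0$, be a list that is closed under conjugation, and define
\[
e_j(t):=e^{\lambda_jt},\qquad(R_jf)(t):=\sigma_j\int_0^te^{\lambda_j(t-r)}f(r)\dd r.
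\]
We write $[T,R]:=TR-RT$. For a kernel $T(t,r)$ we call $\int|T(t,r)|\dd r$ and $\int|T(t,r)|\dd t$ its row and column integrals. The supremum of all of them, the Schur norm, bounds both $\|T\|_\infty$ and $\|T\|_2$. Scalar operators act on vector-valued functions componentwise, with the same $L^2$- and $L^\infty$-norms.

\begin{proposition}\label{Prop:Operator}
Let $0<\delta\leq\gamma\leq1/3$ and $\delta\leq(2n)^{-4}$. There are a basis of size at most $C^n\delta^{-3}(\gamma^{-1}\log\gamma^{-1})^{n/4}$, with span $V_0$, and an operator $T$ with a real kernel in $V_0\otimes V_0$, such that:\\
1) $\|T\|_2\leq1+C\gamma$, and $\|T-T^+\|_\infty\leq C\gamma$ for an operator $T^+$ with a nonnegative kernel whose row integrals are at most one.\\
2) $\|[T,R_j]\|_\infty\leq Cn\delta$ and $\|Te_j-e_j\|_\infty\leq C\delta$ for all $j$.
\end{proposition}
\begin{proof}
\emph{Time scales.} Let $\Omega:=\{\omega_1,\dots,\omega_n\}$ and $Q:=\lceil1/\delta\rceil$. For each $j$, Dirichlet's theorem on simultaneous approximation, applied to the multiples of $Q^{-n}\delta/\sigma_j$, gives an almost period
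\[
\varrho_j\in[Q^{-n}\delta/\sigma_j,\ \delta/\sigma_j],\qquad|e^{\ii\omega\varrho_j}-1|\leq2\pi\delta\quad\forall\omega\in\Omega.
\]
Let $w_1<\dots<w_L$ be the distinct numbers of the form $2^i\varrho_j\leq2\delta/\sigma_j$, with $i=0,1,\dots$ and $j=1,\dots,n$. They lie in $n$ geometric progressions, and therefore
\begin{equation}\label{eq:scales}
L\leq Cn^2\log\delta^{-1}\leq C/\delta,\qquad\sum_{i\leq l}w_i\leq2nw_l,\qquad\sum_{i\geq l}\frac1{w_i}\leq\frac{2n}{w_l}.
\end{equation}
We put $c_l:=w_l$ if $w_l$ is one of the $\varrho_j$, and $c_l:=0$ otherwise. In the second case, $l\geq2$ and $w_{l-1}\geq w_l/2$. Let $k_l$, $k_l^+$, $P_l$ be the functions of Prop.~\ref{Prop:Kernel} for $w=w_l$, translated to the right by $c_l$. Then $k_l$ is supported in $[c_l-w_l,c_l+w_l]$, and
\begin{equation}\label{eq:reproduce}
\|k_l\|_1\leq1+\gamma,\qquad\Big|\int k_l(\rho)e^{\ii\omega\rho}\dd\rho-1\Big|\leq8\delta\quad\forall\omega\in\Omega.
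\end{equation}

\emph{An operator of infinite rank.} Fix a smooth nonincreasing function $\psi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let $\psi_l(t):=\psi(\delta^2t/w_l)$, $\psi_0:=0$, and $\phi_l:=\psi_l-\psi_{l-1}$, so that $\phi_l\geq0$ and $\sum_l\phi_l\leq1$. Extending $f$ by zero to negative times, we define
\[
(K_lf)(t):=\int k_l(\rho)f(t+\rho)\dd\rho,\qquad(T_0f)(t):=\sum_{l=1}^L\phi_l(t)(K_lf)(t)\quad(t\geq0).
\]
If $c_l=w_l$, then $k_l$ vanishes for $\rho<0$. If $c_l=0$, then $\phi_l$ vanishes for $t\leq w_l/(2\delta^2)$. In both cases
\begin{equation}\label{eq:support}
t\geq0,\quad\phi_l(t)k_l(\rho)\neq0\quad\Longrightarrow\quad t+\rho\geq t/2.
\end{equation}
Let $T^+$ be defined like $T_0$, with $k_l^+$ in place of $k_l$. Its row integrals are at most one, and those of $T_0-T^+$ are at most $\gamma$. For $\rho$ in the support of $k_l$ we have $\phi_l(r-\rho)\leq\phi_l(r)+C\delta^2$. Indeed, $\psi_l$ changes by at most $C\delta^2$ over this distance. The same holds for $\psi_{l-1}$ if $c_l=0$, and otherwise $\psi_{l-1}(r-\rho)\geq\psi_{l-1}(r)$. The column integrals of $T_0$ are thus at most $(1+\gamma)(1+CL\delta^2)\leq1+C\gamma$, which proves 1) for $T_0$.

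\emph{The commutator.} We fix $j$ and omit this index. Let $l_*$ be the largest index with $w_{l_*}\leq2\delta/\sigma$. By construction $w_{l_*}>\delta/\sigma$. We decompose
\begin{equation}\label{eq:split}
T_0=\psi_{l_*}+\sum_{l>l_*}\phi_lK_l+\sum_{l\leq l_*}\phi_l(K_l-I).
\end{equation}
When regarded as a convolution on the whole line, $R$ commutes with $K_l$. On the line and on the half-line, multiplication by a Lipschitz function $\phi$ satisfies $\|[\phi,R]\|_\infty\leq\Lip(\phi)/\sigma$. For $l>l_*$ the function $\phi_l$ vanishes at negative times, so that $[\phi_lK_l,R]=[\phi_l,R]K_l$. By \eqref{eq:scales}, the first two terms of \eqref{eq:split} contribute at most
\[
C\sigma^{-1}\sum_{l\geq l_*}\delta^2/w_l\leq Cn\delta
\]
to $\|[T_0,R]\|_\infty$. For $l\leq l_*$ and fixed $t\geq0$ we have
\begin{align*}
\big([\phi_l(K_l-I),R]f\big)(t)&=\int_\R\beta_l(r)e^{\ii\omega(t-r)}(K_lf-f)(r)\dd r,\\
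\beta_l(r)&:=\sigma e^{-\sigma(t-r)}\big(\phi_l(t)1_{(-\infty,t]}(r)-\phi_l(r)1_{[0,t]}(r)\big).
\end{align*}
After a change of variables, $f(r)e^{\ii\omega(t-r)}$ is integrated against
\[
\int k_l(\rho)e^{\ii\omega\rho}\big(\beta_l(r-\rho)-\beta_l(r)\big)\dd\rho+\Big(\int k_l(\rho)e^{\ii\omega\rho}\dd\rho-1\Big)\beta_l(r).
\]
By \eqref{eq:reproduce}, the $L^1$-norm of this function is at most $4w_l\Var(\beta_l)+8\delta\|\beta_l\|_1$, where $\Var$ is the total variation. Since $\Var(\beta_l)\leq C\sigma$ and $\sum_l\|\beta_l\|_1\leq2$, the third term of \eqref{eq:split} contributes at most $Cn\sigma w_{l_*}+16\delta\leq Cn\delta$.

We turn to $T_0e_j-e_j$. For $t\leq w_{l_*}/\delta^2$, only indices $l\leq l_*$ contribute, and the $\phi_l(t)$ sum to one. For these indices $\sigma|\rho|\leq4\delta$ on the support of $k_l$, so \eqref{eq:reproduce} and \eqref{eq:support} give $|(T_0e_j-e_j)(t)|\leq C\delta$. For larger $t$ we have $\sigma t\geq1/\delta$, and \eqref{eq:support} gives $|(T_0e_j)(t)|+|e_j(t)|\leq3e^{-1/(2\delta)}\leq C\delta$. This proves 2) for $T_0$.

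\emph{Reduction to finite rank.} It suffices to find $T$ within $C\delta$ of $T_0$ in the Schur norm. By \eqref{eq:scales}, we may allow an error of $C\delta^2$ in each term $\phi_lK_l$. We use Jackson's theorem, \cite[Ch.~5]{Timan}: a function on $[0,1]$ or $[0,1]^2$ whose derivatives up to order $16$ are bounded by $\Lambda$ is uniformly within $C\Lambda D^{-16}$ of a polynomial of degree at most $D$ in each variable.

Fix $l$ and let $a:=\delta^2/w_l$. By Prop.~\ref{Prop:Kernel}, the kernel of $\phi_lK_l$ is within $\delta^2$ of
\[
\phi_l(t)H_l(t,r)P_l(r-t),\qquad H_l(t,r):=\psi(at/2)\,\psi(|r-t-c_l|/w_l).
\]
The function $H_l$ vanishes unless $at\leq4$ and $ar\leq5$. In the variables $y=e^{-at}$ and $y'=e^{-ar}$, the quotient $H_l/(yy')$ is therefore smooth on $[0,1]^2$, with derivatives up to order $16$ bounded by $C\delta^{-32}$. Taking $D=\lceil\delta^{-9/4}\rceil$, we obtain a real combination $\tilde H_l$ of the functions $e^{-iat-i'ar}$, with integers $1\leq i,i'\leq D+1$, such that
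\[
|H_l(t,r)-\tilde H_l(t,r)|\leq C\delta^4e^{-at-ar}.
\]
The integral of $|P_l|$ over a period is at most $2$. Hence the kernel $e^{-at-ar}P_l(r-t)$ has Schur norm at most $C\delta^{-2}$, and replacing $H_l$ by $\tilde H_l$ costs $C\delta^2$. The same argument in one variable, applied to $\psi_l$ and $\psi_{l-1}$ separately, approximates $\phi_l$ on $[0,\infty)$ within $C\delta^4$ by a combination of $C\delta^{-1/4}$ decaying real exponentials. This replacement costs $C\delta^4$, because $\tilde H_l(t,r)P_l(r-t)$ has Schur norm at most $C$.

The resulting kernel is real and is a combination of products of decaying exponentials in $t$ and in $r$. The number of exponents is at most $C\delta^{-5/2}$ times the number of frequencies of $P_l$. We let $V_0$ be spanned by the real and imaginary parts of these exponentials for all $l$. Since $L\leq Cn^2\delta^{-1/4}$, its dimension obeys the stated bound.
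\end{proof}

To pass from single poles to the plant, we need estimates that are insensitive to the location of the poles. They come from the following known bound, see \cite{BoydDoyle,GCP}.

\begin{proposition}\label{Prop:Gain}
Consider a stable linear time-invariant system, possibly complex and multivariable, of order at most $n$ and with $L^2$-gain at most one. The impulse response $g$ of its strictly proper part satisfies $\|g\|_1\leq2n$. Consequently, the system and its adjoint have $L^1$- and $L^\infty$-gains of at most $3n$.
\end{proposition}
\begin{proof}
In a balanced realization $(\bar A,\bar B,\bar C)$, the eigenvalues of both Gramians are the Hankel singular values, which are at most one. Using the Frobenius norm and the Cauchy--Schwarz inequality, $\|g\|_1\leq2\int_0^\infty|\bar Ce^{\bar At}|_{\mathrm F}\,|e^{\bar At}\bar B|_{\mathrm F}\dd t\leq2n$. The feedthrough has norm at most one.
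\end{proof}

We can now convert every feasible point of \eqref{eq:Jt} into a feasible point of \eqref{eq:Js} for a slightly smaller initial state. The operator $T$ is applied to the deviation from the unconstrained optimal feedback, which keeps the dynamics exact.

\begin{proof}[Proof of Thm.~\ref{Thm:Upper}]
Let $\Pi$ be the stabilizing solution of $A\T\Pi+\Pi A-\Pi BB\T\Pi+I=0$, and let $F:=-B\T\Pi$ and $A_F:=A+BF$. We apply Prop.~\ref{Prop:Operator} to the eigenvalues $\lambda_j$ of $A_F$, with
\[
\gamma:=c\epsilon/\alpha,\qquad\delta:=c\epsilon/(\kappa n^8),
\]
where $c$ is a sufficiently small absolute constant. Let $\chi_F$ be the characteristic polynomial of $A_F$, and $\chi_0$ that of the matrix $M$ belonging to $V_0$. Let $E$, $V_1$, and $V$ consist of the real functions whose Laplace transforms are strictly proper with denominator $\chi_F$, $\chi_0\chi_F$, and $\chi_0\chi_F^2$, respectively. Then $E+V_0\subset V_1\subset V$. We take $V$ as the span of our basis. Its dimension $\dim V_0+2n$ satisfies \eqref{eq:size}.

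\emph{The candidate.} Let $z_0(t):=(e^{A_Ft}x_0,Fe^{A_Ft}x_0)$ be the unconstrained optimal trajectory. Define $Nv:=(x,Fx+v)$, where $\dot x=A_Fx+Bv$ and $x(0)=0$. Then $z_0\in E^{n+m}$ and $NV_1^m\subset V^{n+m}$. Completing the squares gives
\begin{equation}\label{eq:squares}
\|z_0+Nv\|_2^2=\|z_0\|_2^2+\|v\|_2^2
\end{equation}
for all $x_0$ and all $v\in L^2$, so that $N^*N=I$ and $N^*z_0=0$. For $f=(f_x,f_u)$ the adjoint is
\[
N^*f=f_u-B\T p,\qquad p(t):=-\int_0^\infty e^{A_F\T r}(f_x+F\T f_u)(t+r)\dd r.
\]
By shift invariance, the components of $p$ and $N^*f$ lie in $V_1$, or in $V$, whenever those of $f$ do. Since $\dot p+A_F\T p=f_x+F\T f_u$, the condition $N^*f=0$ implies $f=(\dot p+A\T p,B\T p)$.

Let $z$ be feasible for \eqref{eq:Jt} at $x_0$. As $z_0$ satisfies the same equality constraint,
\begin{equation}\label{eq:orth1}
\int_0^\infty f\T(z-z_0)\dd t=0\qquad\text{for all }f\in V^{n+m}\text{ with }N^*f=0.
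\end{equation}
We set $v:=N^*z$, which is bounded. Applying \eqref{eq:orth1} to $f-NN^*f$ yields
\begin{equation}\label{eq:orth2}
\int_0^\infty f\T(z-z_0-Nv)\dd t=0\qquad\text{for all }f\in V_1^{n+m}.
\end{equation}
Our candidate is
\[
\tilde z:=z_0+NTv.
\]
It belongs to $V^{n+m}$ and satisfies the dynamics and the initial condition exactly.

\emph{The cost.} The difference $z-\pi z$ is orthogonal to $V^{n+m}\supset NV_0^m$, and therefore $Tv=TN^*\pi z=TN^*(\pi z-z_0)$. By \eqref{eq:orth1} with $f=z_0$, the function $\pi z-z_0$ is orthogonal to $z_0$. Hence \eqref{eq:squares} gives
\begin{equation}\label{eq:cost}
\|\tilde z\|_2^2\leq\|z_0\|_2^2+(1+C\gamma)^2\|\pi z-z_0\|_2^2\leq(1+C\gamma)^2\|\pi z\|_2^2.
\end{equation}

\emph{The constraints.} By \eqref{eq:orth2} we have $Tz=Tz_0+TNv$, and thus
\begin{equation}\label{eq:error}
\tilde z-Tz=(z_0-Tz_0)-[T,N]v.
\end{equation}
The operator $I-2R_j$ is the all-pass filter with transfer function $(\zeta+\bar\lambda_j)/(\zeta-\lambda_j)$. Let $\Theta_0:=I$, $\Theta_j:=(I-2R_j)\Theta_{j-1}$, and $f_j:=\Theta_{j-1}e_j$. The functions $\sqrt{2\sigma_j}f_j$ form the Takenaka--Malmquist orthonormal basis of the complexification of $E$, \cite{Heuberger}. By Prop.~\ref{Prop:Gain}, every product of at most $n$ of these filters has $L^1$- and $L^\infty$-gain at most $3n$. Expanding the commutator one factor at a time and using Prop.~\ref{Prop:Operator}, we find
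\[
\|f_j\|_\infty\leq3n,\quad\sigma_j\|f_j\|_1\leq3n,\quad\|[T,\Theta_j]\|_\infty\leq Cn^4\delta,\quad\|Tf_j-f_j\|_\infty\leq Cn^4\delta.
\]
Prop.~\ref{Prop:Gain} also applies to $N$, so that $\|v\|_\infty\leq3n\|z\|_\infty$ and $\|z-Nv\|_\infty\leq10n^2\|z\|_\infty$. By \eqref{eq:orth2},
\[
z_0=\sum_jf_j\,b_j,\qquad b_j:=2\sigma_j\int_0^\infty\bar f_j\,(z-Nv)\dd t,\qquad|b_j|\leq60n^3\|z\|_\infty.
\]
Moreover, $\Theta_{j-1}-\Theta_j$ is the convolution with $2\sigma_jf_j$. The impulse response $g$ of the strictly proper part of $N$ has its entries in $E$, and so
\[
N=\begin{pmatrix}0\\I\end{pmatrix}+\sum_jG_j(\Theta_{j-1}-\Theta_j),\qquad G_j:=\int_0^\infty\bar f_j\,g\dd t,\qquad|G_j|\leq6n^2.
\]
Inserting both expansions into \eqref{eq:error} gives $\|\tilde z-Tz\|_\infty\leq Cn^8\delta\|z\|_\infty$.

At every time, $T^+z$ lies in $\Z$, since $\Z$ is closed, convex, and contains $0$. By S2), $(T-T^+)z$ lies in $C\gamma\alpha\Z$. By S1), $\tilde z-Tz$ lies in $Cn^8\delta\kappa\Z$. For $c$ small enough, it follows that $\tilde z(t)\in(1+\epsilon)\Z$ for all $t$, and \eqref{eq:cost} gives $\|\tilde z\|_2\leq(1+\epsilon)\|\pi z\|_2$. Thus $\tilde z/(1+\epsilon)$ is feasible for \eqref{eq:Js} at $x_0/(1+\epsilon)$, with cost at most $\frac12\|\pi z\|_2^2$. We conclude that $J_s(x_0/(1+\epsilon))\leq\tilde J_s(x_0)$ for all $x_0$, which is the remaining inequality in \eqref{eq:sandwich}.
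\end{proof}

We turn to Thm.~\ref{Thm:Lower}. The basis may now be adapted to the plant and to the initial state, so the argument can use only its size and its shift invariance. We equip the torus $\mathbb T^d=(\R/2\pi\mathbb Z)^d$ with the uniform probability measure, and set $\omega:=(q,q^2,\dots,q^d)$ for a large integer $q$. Let $\mathcal E_s$ be the set of continuous functions $f:[0,\infty)\to[-1,1]$ whose shifts span a space of dimension at most $s$. For continuous $\Phi$ on $\mathbb T^d$ we define the seminorm
\[
\Gamma_s(\Phi):=\limsup_{q\to\infty}\ \sup_{f\in\mathcal E_s}\Big|\int_0^\infty e^{-t}\Phi(\omega t)f(t)\dd t\Big|.
\]

\begin{proposition}\label{Prop:Hankel}
It holds that $\Gamma_s(\Phi)\leq\|\Phi\|_1$ and $\Gamma_s(\Phi)\leq\sqrt s\,\sup_{k\in\mathbb Z^d}|\hat\Phi(k)|$.
\end{proposition}
\begin{proof}
For every $k\neq0$ we have $|k\T\omega|\to\infty$ as $q\to\infty$. Approximation by trigonometric polynomials thus shows
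\begin{equation}\label{eq:equi}
\lim_{q\to\infty}\int_0^\infty e^{-t}\Phi(\omega t)\dd t=\int_{\mathbb T^d}\Phi.
\end{equation}
Applied to $|\Phi|$, this gives the first bound. For the second we may then assume that $\Phi$ is a trigonometric polynomial, since the Fej\'er means converge uniformly and do not enlarge the coefficients.

Fix $\Delta>0$ and $t\geq0$, and consider two Hankel operators on $L^2([0,\Delta],\mathrm dr/\Delta)$. The one with kernel $f(t+r+r')$ has rank at most $s$ and Hilbert--Schmidt norm at most one, hence trace norm at most $\sqrt s$. The one with kernel
\[
\Phi(\omega(t+r+r'))=\sum_k\hat\Phi(k)e^{\ii k\T\omega t}\,e^{\ii k\T\omega r}e^{\ii k\T\omega r'}
\]
has norm at most $(1+o(1))\sup|\hat\Phi|$, uniformly in $t$, because the Gram matrix of the finitely many functions $e^{\ii k\T\omega r}$ tends to the identity. The trace of the product is the mean of $\Phi(\omega(t+r+r'))f(t+r+r')$ over $r$ and $r'$. Its modulus is therefore at most $(1+o(1))\sqrt s\sup|\hat\Phi|$. We integrate this bound against $e^{-t}$. A shift by at most $2\Delta$ changes $e^{-t}1_{[0,\infty)}(t)$ by at most $4\Delta$ in $L^1$, so that $\Gamma_s(\Phi)\leq\sqrt s\sup|\hat\Phi|+4\Delta\|\Phi\|_\infty$. Finally, we let $\Delta\to0$.
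\end{proof}

\begin{proof}[Proof of Thm.~\ref{Thm:Lower}]
Let $d:=\lfloor n/2\rfloor$, and identify $\R^{2d}$ with $\mathbb C^d$, keeping the real scalar product $\langle\cdot,\cdot\rangle$. We use the plant
\begin{equation}\label{eq:plant}
\dot x_j=(1+\ii\omega_j)x_j-(B_0u)_j,\qquad j=1,\dots,d,
\end{equation}
where $B_0\U\subset\mathbb B$. For odd $n$ we add a decoupled stable state that starts at zero. The only bounded solution is $x_j(t)=\int_0^\infty e^{-(1+\ii\omega_j)r}(B_0u)_j(t+r)\dd r$. It has norm at most one, so the constraint $\X:=\mathbb B$ holds automatically. With
\[
y(\theta):=d^{-1/2}(e^{\ii\theta_1},\dots,e^{\ii\theta_d}),\qquad h(\theta):=\max_{u\in\U}\langle y(\theta),B_0u\rangle,
\]
the initial state of this solution satisfies
\begin{equation}\label{eq:functional}
\langle y(0),x(0)\rangle=\int_0^\infty e^{-t}\langle y(\omega t),B_0u(t)\rangle\dd t.
\end{equation}
An input that maximizes the integrand on $[0,q]$ and vanishes afterwards defines an initial state $\xi_q$ with $J_\infty(\xi_q)<\infty$. By \eqref{eq:equi}, $\langle y(0),\xi_q\rangle\to\int h$.

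Let $\Lambda_s$ be the upper limit, as $q\to\infty$, of the supremum of \eqref{eq:functional} over all $\U$-valued inputs spanned by some basis of size at most $s$. If
\begin{equation}\label{eq:criterion}
(1+\epsilon)\Lambda_s<\int_{\mathbb T^d}h,
\end{equation}
then, for large $q$, the state $x_0:=\xi_q/(1+\epsilon)$ is infeasible for all these bases. It remains to verify \eqref{eq:criterion} for $s$ below the claimed bounds.

\emph{Part 1).} We take $B_0=I$ and obtain $\U$ by cutting many small caps off the unit ball. By Markov's inequality,
\[
\big|\{\theta:|y(\theta)-y(0)|\leq4\sqrt\epsilon\}\big|\leq e^{16d}\Big(\int_{\mathbb T}e^{-|e^{\ii\theta}-1|^2/\epsilon}\Big)^d\leq(C_0\epsilon)^{d/2}
\]
with an absolute constant $C_0\geq1$. Let $N_0:=\lfloor(C_0\epsilon)^{-d/2}/8\rfloor$, which is positive for $\epsilon\leq c$. Let $\beta$ be the probability density on $\mathbb T^d$ that is a product of triangular densities supported in $[-\sqrt\epsilon,\sqrt\epsilon]$. It satisfies $|\hat\beta(k)|\leq\min\{1,4/(\epsilon\max_jk_j^2)\}$. We draw $\theta^1,\dots,\theta^{N_0}$ independently and uniformly, and set $\Phi:=N_0^{-1}\sum_l\beta(\cdot-\theta^l)$. If $\max_j|k_j|\geq N_0/\epsilon$, then $|\hat\Phi(k)|\leq4/N_0$. Hoeffding's inequality and a union bound over the at most $(3N_0/\epsilon)^d$ other frequencies show that the points can be chosen with
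\[
\sup_{k\neq0}|\hat\Phi(k)|^2\leq Cd\log(3N_0/\epsilon)/N_0\leq Cd^2\epsilon^{-1/2}/N_0.
\]
We define
\[
\U:=\{u\in\mathbb B:\ |\langle y(\theta),u\rangle|\leq1-4\epsilon\text{ for all }\theta\in\operatorname{supp}\Phi\}.
\]
This set contains $(1-4\epsilon)\mathbb B$. Hence $h\geq1-4\epsilon$, and S1) holds with $\kappa=2$ for $\epsilon\leq1/16$. If $h(\theta)<1$, then $y(\theta)\notin\U$, so $y(\theta)$ is within $\sqrt{8\epsilon}+\sqrt\epsilon<4\sqrt\epsilon$ of one of the $2N_0$ points $\pm y(\theta^l)$. These $\theta$ have measure at most $1/4$, and therefore $\int h\geq1-\epsilon$.

If $u$ is $\U$-valued and spanned by a basis of size $s$, then $f(t):=\langle y(\omega t),u(t)\rangle$ belongs to $\mathcal E_{2ds}$, and $f(t)\leq1-4\epsilon$ wherever $\Phi(\omega t)>0$. Splitting $1=\Phi+(1-\Phi)$ in \eqref{eq:functional}, we obtain from \eqref{eq:equi} and Prop.~\ref{Prop:Hankel} that
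\[
\Lambda_s\leq1-4\epsilon+\Gamma_{2ds}(1-\Phi)\leq1-4\epsilon+C\big(sd^3\epsilon^{-1/2}/N_0\big)^{1/2}.
\]
Thus $\Lambda_s\leq1-3\epsilon$, and \eqref{eq:criterion} holds, as long as $s\leq c\epsilon^{5/2}N_0/d^3$. This threshold is at least $C^{-n}\epsilon^{-(n/4-3)}$. The claim follows because $n\leq16(n/4-3)$ for $n\geq16$.

\emph{Parts 2) and 3).} We take $B_0=y(0)$ and $\U=[-1,1]$. The plant \eqref{eq:plant} is controllable, since its eigenvalues are distinct and the input acts on each oscillator. With $Y(\theta):=\sum_j\cos\theta_j$, condition \eqref{eq:criterion} follows from
\begin{equation}\label{eq:scalar}
(1+\epsilon)\Gamma_s(Y)<\|Y\|_1.
\end{equation}

For 2), we choose $\theta^0$ with $Y(\theta^0)=0$ and $0<|\cos\theta_j^0|<1$ for all $j$. Let $\varphi(\theta)=\prod_j\varphi_j(\theta_j)$, where $0\leq\varphi_j\leq1$ is smooth, equals one at $\theta_j^0$, and is supported in a closed arc on which neither sine nor cosine vanishes. The image of the measure $\varphi\dd\theta$ under $Y$ is a convolution of smooth compactly supported densities. Its density $\varrho$ is thus bounded and continuous, with $\varrho(0)>0$.

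Let $g(r):=\int_1^2\beta(\xi)\sin(\xi r)\dd\xi$, where now $\beta\geq0$ is smooth, is supported in $[1,2]$, and has integral $1/2$. Then $g$ decays rapidly, $|g(r)|\leq|r|$, and $\int g(r)\sgn r\dd r=2\int\beta(\xi)/\xi\dd\xi>0$. For large $\mu$ we set $\Phi:=\varphi\,g(\mu Y)/\mu$. Since $|\Phi|\leq|Y|$,
\[
\|Y\|_1-\|Y-\Phi\|_1=\int\Phi\sgn Y=\mu^{-2}\int\varrho(r/\mu)g(r)\sgn r\dd r\geq c_1\mu^{-2}.
\]
By van der Corput's lemma for second derivatives, \cite[Ch.~VIII]{Stein}, all Fourier coefficients of $\varphi_je^{\pm\ii\xi\mu\cos\theta_j}$ are $O(\mu^{-1/2})$, uniformly in the frequency and in $\xi\in[1,2]$. Hence $\sup|\hat\Phi|\leq C_1\mu^{-1-d/2}$, where $c_1,C_1>0$ depend only on $d$. Prop.~\ref{Prop:Hankel} gives
\[
\Gamma_s(Y)\leq\|Y-\Phi\|_1+\Gamma_s(\Phi)\leq\|Y\|_1-c_1\mu^{-2}+C_1\sqrt s\,\mu^{-1-d/2}.
\]
For small $\epsilon$ we determine $\mu$ by $c_1\mu^{-2}=2\epsilon\|Y\|_1$. Then $\Gamma_s(Y)\leq(1-\epsilon)\|Y\|_1$, and \eqref{eq:scalar} holds, for all $s\leq(c_1/(2C_1))^2\mu^{d-2}$. As $(d-2)/2\geq(n-5)/4$, this proves 2) for small $\epsilon$. The other values are covered by decreasing $c_n$.

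For 3), we use the Riesz product argument of \cite{BM,Iyer}. Bernstein's inequality states that $|p'(0)|\leq D\max_{[-1,1]}|p|$ for polynomials of degree at most $D$. By the Hahn--Banach theorem there is thus a measure $\nu$ on $[-1,1]$, of total variation at most $D$, with $\int p\dd\nu=p'(0)$ for these polynomials. Let
\[
\Phi(\theta):=\int\prod_j(1+a\cos\theta_j)\dd\nu(a).
\]
Each product is nonnegative with mean one, so $\|\Phi\|_1\leq D$. The difference $\Phi-Y$ contains only products of more than $D$ distinct cosines, so its Fourier coefficients have modulus at most $D2^{-D-1}$. With $D:=\lceil\frac12\log_2(2s)\rceil\leq\log_2(2s)$, Prop.~\ref{Prop:Hankel} yields
\[
\Gamma_s(Y)\leq D(1+\sqrt s\,2^{-D-1})\leq\tfrac75\log_2(2s).
\]
On the other hand, $\|Y\|_2^2=d/2$ and $\|Y\|_4^4\leq3(d/2)^2$. H\"older's inequality gives $\|Y\|_1\geq\|Y\|_2^3/\|Y\|_4^2\geq\sqrt{d/6}\geq\sqrt{n/18}>\sqrt n/5$. Thus \eqref{eq:scalar} holds whenever $\log_2(2s)\leq\sqrt n/(7(1+\epsilon))$.
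\end{proof}

The plant \eqref{eq:plant} with $d=1$ and $\U=[-1,1]$ also shows that Thm.~\ref{Thm:Upper} has no counterpart for piecewise constant inputs. An input with $s$ constant pieces, on any grid, keeps the state bounded only if $|x(0)|\leq2s/q$, whereas the feasible states $\xi_q$ satisfy $\langle y(0),\xi_q\rangle\to2/\pi$.

\section{Conclusion}
For stabilizable plants and constraints fulfilling S1) and S2), the two Galerkin approximations agree up to a scaling of the initial state by $1+\epsilon$ with a number of basis functions that is bounded independently of the system matrices. The exponent of $1/\epsilon$ in this number is $n/4$ up to an additive constant, and banks of unstable oscillators show that it cannot be reduced. The exact additive constant and the optimal dependence on $\kappa$ are not determined here. Our results count basis functions; they do not bound the effort needed to enforce the semi-infinite constraints in the resulting optimization problems.

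\end{document}
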